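# Random order greedy with non-uniform orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm for monotone submodular maximization over a partition matroid whose $r$ parts arrive in an order drawn from an arbitrary distribution. With $o(r)$ bits of entropy, its worst-case ratio is $1/2+o(1)$. With $O(r\log(1/\epsilon))$ suitably used bits, it comes within $\epsilon$ of the limiting ratio of the uniform order, and no distribution beats the uniform one. We also show that every integer linear inequality for monotone submodular functions is equivalent to an approximation guarantee for greedy under some distribution. In particular, there is a non-uniform distribution for which coverage functions are not the worst case.

## 1 Introduction

Let $f$ be a monotone submodular function on a finite set, with $f(\emptyset)=0$, and write $f(T|S)=f(S\cup T)-f(S)$. The main example is a *coverage function*: every element is a set of weighted points, and $f(S)$ is the weight of the union. The ground set is divided into parts $P_1,\dots,P_r$, and we want to choose one element from each part so as to maximize $f$. We denote an optimal solution by $O=\{o_1,\dots,o_r\}$, and its value by $\mathrm{OPT}$.

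The greedy algorithm receives the parts one by one, and takes from each an element of largest marginal value. To be precise about ties, call a list of distinct parts a *sequence*, and a sequence of all the parts an *order*. Let $\sigma^-$ be $\sigma$ without its last entry.

An *online rule* assigns to every non-empty sequence $\sigma$ an element $s_\sigma$ of its last part. We put
$$A_\sigma=\{s_\tau:\tau\text{ is a non-empty prefix of }\sigma\},\qquad \mathrm{val}(\sigma)=f(A_\sigma),$$
and call $f(s_\sigma|A_{\sigma^-})$ the *gain* of the last step. The rule is *greedy* if $s_\sigma$ always maximizes this gain. An *instance* consists of the parts, the function $f$, and a greedy rule.

**Definition 1.1.** For a distribution $\mathcal D$ on the orders of $r$ parts, $\rho(\mathcal D)$ is the infimum of $\mathbb E_{\pi\sim\mathcal D}[\mathrm{val}(\pi)]/\mathrm{OPT}$ over all instances with $\mathrm{OPT}>0$. We write $\rho_{\mathcal C}(\mathcal D)$ when $f$ is restricted to a class $\mathcal C$, and $\rho(r)$ when $\mathcal D$ is uniform.

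Adding a worthless part shows that $\rho(r)$ is non-increasing. We denote its limit by $\rho_\infty$.

Every order guarantees the ratio $1/2$ [FNW78]. Korula, Mirrokni and Zadimoghaddam [KMZ15] showed that the uniform order does better in the special case of submodular welfare, and Buchbinder, Feldman, Filmus and Garg [BFFG19] proved that $\rho_\infty\ge 0.5096$. A slightly better constant is known for a subclass of welfare instances [BTW26]. Filmus [Fil18] showed that $\rho(2)=2/3$, $\rho(3)=7/12$ and $\rho(4)\le 19/33$.

Two questions arise from [Fil18]. The random order is introduced there as a substitute for trying all $r!$ orders, so one may ask how many orders, or how much randomness, greedy really needs. It is also conjectured there that coverage functions are always the worst case, so one may ask whether this is a general feature of greedy.

Our first result answers the first question. Let $\mathcal D_{r,k}$ be the following distribution: each part is assigned independently and uniformly to one of $k$ *rounds*, and within a round the parts arrive by increasing index. Its entropy is at most $r\log_2k$ bits.

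**Theorem 1.2.** *Let $\mathcal D$ be a distribution on the orders of $r$ parts, with entropy $H$ bits.*

*(a) We have $\rho(\mathcal D)\le \frac12+\frac{H+1}{2r}$. Moreover, running greedy on any fixed list of $N$ orders and keeping the best solution has ratio at most $\frac12+\frac{\log_2N+1}{2r}$. Both bounds hold already for coverage functions.*

*(b) For every $r$ and every $k\ge5$, we have $\rho(\mathcal D_{r,k})\ge(1-3/k)\,\rho_\infty$.*

*(c) We have $\rho(\mathcal D)\le\rho(r)$.*

**Corollary 1.3.** *For $H\ge2$, the supremum of $\rho(\mathcal D)$ over distributions of entropy at most $H$ is $\frac12+\Theta(\min\{1,H/r\})$. It tends to $\rho_\infty$ when both $r$ and $H/r$ tend to infinity.*

Thus $2^{\Theta(r)}$ orders are necessary and sufficient for greedy to beat $1/2$ by a constant. In contrast, Kesselheim, Kleinberg and Niazadeh [KKN15], who initiated the study of non-uniform arrival orders, showed that the secretary problem on $n$ items requires only $\Theta(\log\log n)$ bits. Part (b) is a reduction which does not use the value of $\rho_\infty$, so any future lower bound on $\rho_\infty$ carries over.

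Our second result shows that, over all distributions, analyzing greedy is as hard as proving arbitrary inequalities. Consider an inequality
$$\sum_{i=1}^p h(X_i)\ \ge\ \sum_{j=1}^m h(Y_j), \tag{1}$$
where $p,m\ge1$ and $X_i,Y_j$ are subsets of a finite set $V$, with repetitions allowed. A *minor* of $f$ is a function of the form $h(S)=f(\bigcup_{v\in S}T_v\,|\,\Omega)$, for arbitrary sets $T_v$ and $\Omega$. The class $\mathrm{cov}$ of coverage functions is closed under minors.

**Theorem 1.4.** *Given (1), one can construct in polynomial time an explicitly listed distribution $\mathcal D$ and a rational $q$ with the following properties.*

*(a) If (1) fails for some monotone submodular function, then $\rho(\mathcal D)<q$. If it fails for some coverage function, then $\rho_{\mathrm{cov}}(\mathcal D)<q$.*

*(b) If (1) holds throughout a minor-closed class $\mathcal C$ of monotone submodular functions, then $\rho_{\mathcal C}(\mathcal D)\ge q$.*

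*In particular, $\rho(\mathcal D)\ge q$ if and only if (1) holds for all monotone submodular functions.*

**Corollary 1.5.** *There is a non-uniform distribution $\mathcal D$ on the orders of 12 parts such that $\rho(\mathcal D)<\rho_{\mathrm{cov}}(\mathcal D)$. There is also a distribution for which even entropy functions are not the worst case.*

A different separation between coverage and submodular functions, concerning approximability under a cardinality constraint, is due to Filmus, Schwartz and Smal [FSS24].

We do not determine $\rho_\infty$, and we do not settle the conjecture of [Fil18], which concerns the uniform order. Corollary 1.5 shows that any proof of that conjecture must use properties of the distribution. Note also that Theorem 1.2(a) is about greedy, and not about all online algorithms.

## 2 Low entropy

In this section we prove Theorem 1.2(a). The idea is that greedy can be misled whenever the next part can be predicted.

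### 2.1 Upper bound

A *predictor* guesses the next part from the sequence of parts seen so far. It makes one guess after each of the first $r-1$ arrivals.

**Lemma 2.1.** *For every predictor there is a coverage instance with $\mathrm{OPT}=2r$ in which $\mathrm{val}(\pi)\le r+1+\mathrm{err}(\pi)$ for every order $\pi$. Here $\mathrm{err}(\pi)$ is the number of wrong guesses on $\pi$.*

*Proof.* Take points $y_1,\dots,y_r,z_1,\dots,z_r$ of weight 1. The part $P_i$ consists of $\{z_i,y_i\}$ and of the sets $\{z_i,z_j\}$ for $j\ne i$. The sets $\{z_i,y_i\}$ together cover all $2r$ points.

When $P_i$ arrives, $y_i$ is uncovered. Hence the best gain is 1 if $z_i$ is covered, and 2 otherwise. Let $j$ be the guess for the next part. If $z_j$ is uncovered, the rule takes $\{z_i,z_j\}$. Otherwise, and in the last step, it takes $\{z_i,y_i\}$.

This choice is greedy, and it leaves $z_j$ covered. So a gain of 2 occurs only in the first step or after a wrong guess. $\square$

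Let the predictor guess a most likely next part under $\mathcal D$. If this part has conditional probability $\theta$, then the conditional distribution of the next part has entropy at least $\log_2(1/\theta)\ge1-\theta$. The chain rule gives $\mathbb E[\mathrm{err}(\pi)]\le H$, which proves the first bound.

Given a list of $N$ orders, use the halving algorithm [Lit88]: guess the most common next part among the orders consistent with the past. A wrong guess eliminates at least half of these orders. Therefore $\mathrm{err}(\pi)\le\log_2N$ for *every* order in the list, which proves the second bound.

The same set system shows that the assumption on tie-breaking in [Fil18] is necessary. A rule that may look at the next part makes no wrong guesses, so its ratio is at most $\frac12+\frac1{2r}$ even for the uniform order.

### 2.2 Removing ties

The upper bounds above do not depend on adversarial tie-breaking. Given any instance, add for each $\sigma$ a separate copy of $s_\sigma$ to its part, and let the rule use that copy. Let $\psi$ be the indicator function of the family $\{A_\sigma:\sigma\neq\emptyset\}$.

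The functions $S\mapsto[S\cap T\ne\emptyset]$, for non-empty $T$, form a basis of the set functions vanishing on $\emptyset$. Their sum $\phi$ depends only on $|S|$, and $C\phi+\psi$ is a coverage function for large $C$.

Under the objective $f+\epsilon(C\phi+\psi)$, the intended element is the unique best choice at every step. As $\epsilon\to0$, the ratio tends to the original one.

### 2.3 Submodular welfare

In submodular welfare, a part is an item, and its elements are the ways of giving that item to a bidder. Linear entropy is needed here as well, when ties are broken by a worst-case online rule.

Suppose that $\epsilon=\sqrt{(H+1)/r}<1$. Declare each item *plain* independently with probability $\epsilon$. There are $r$ bidders. If item $j$ is plain, bidder $j$ values everything at 0. Otherwise she values a bundle at 2 if it contains item $j$, and any other non-empty bundle at 1.

Whenever the best gain is at most 1, the rule gives the current item to the bidder $j$ named by the predictor, provided that $j$ is not plain and her bundle is empty. This gains 1, so it is a greedy choice.

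A step of gain 2 involves a non-plain item. It is the first step, or it follows a wrong guess or another step of gain 2. For a fixed order, the run of non-plain items starting at a given position has expected length at most $1/\epsilon$. So the expected value of greedy is at most $r+(H+1)/\epsilon=(1+\epsilon)r$, whereas the expected optimum is at least $2(1-\epsilon)r$. Some choice of plain items therefore gives ratio at most $\frac{1+\epsilon}{2(1-\epsilon)}$.

## 3 A lower bound method

In this section we show that $\rho(r)$ says something about *every* online rule, greedy or not. We need two constructions.

Say that $X$ *spans* $Y$ if $f(Y|X)=0$. By submodularity, $f(X\cup Z)=f(X\cup Y\cup Z)$ then holds for all $Z$. In particular $f(Y|Z)\le f(X|Z)$, and sets which span each other are interchangeable in the argument of $f$.

The first construction is the principal extension from matroid theory (see [Lov83]).

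**Lemma 3.1.** *For any sets $S,T$, the function $f$ has a monotone submodular extension to a new element $e$ such that $T$ spans $e$, the set $S\cup\{e\}$ spans $T$, and*
$$f(e)=f(e|S)=f(T|S).$$
*If $f$ is a coverage function, the extension can be chosen to be one.*

We call $e$ the *residual of $T$ modulo $S$*.

*Proof.* For a coverage function, let $e$ consist of the points covered by $T$ and not by $S$. In general, put $c=f(T|S)$ and
$$f(X\cup\{e\})=\min\{f(X)+c,\ f(X\cup T)\}.$$
The stated properties follow by substitution. The marginal $f(e|X)=\min\{c,f(T|X)\}$ is non-negative and non-increasing in $X$, and $X\mapsto f(X\cup\{e\})$ is monotone.

It remains to check that this last function is submodular on a pair $X,Y$. This is clear if the same term attains the minimum at both sets. Otherwise, up to exchanging $X$ and $Y$, it follows from
$$f(X)+c+f(Y\cup T)\ \ge\ f(X\cup Y\cup T)+f(X\cap Y)+c.\qquad\square$$

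The second construction is symmetrization, which [Fil18] applies to inequalities and we apply to instances. Given an online rule, let $\sigma$ be a uniformly random sequence of length $t$, with last part $P$, and define
$$\mu_t=\mathbb E\,f(s_\sigma|A_{\sigma^-}),\qquad \gamma_t=\mathbb E\max_{b\in P}f(b|A_{\sigma^-}).$$
Thus $\mu_t$ is the expected gain at step $t$, and $\gamma_t\ge\mu_t$ is the expected *best available* gain.

**Lemma 3.2.** *Given $r$ parts, an objective and an online rule, there are $r$ new parts, an objective and an online rule, with the same optimum, for which step $t$ of every sequence has gain exactly $\mu_t$ and best available gain exactly $\gamma_t$.*

*Proof.* Let $\alpha$ range over the permutations of $\{1,\dots,r\}$. The new $i$th part is $\prod_\alpha P_{\alpha(i)}$, and the new objective is $X\mapsto\mathbb E_\alpha f(\{x_\alpha:x\in X\})$. On the sequence $\sigma$, the new rule takes $(s_{\alpha(\sigma)})_\alpha$. Maximization splits over the coordinates, and $\alpha(\sigma)$ is a uniformly random sequence of the same length as $\sigma$. $\square$

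If the original rule is greedy then $\mu_t=\gamma_t$, so the new rule is greedy too. Its value on every order equals the original expected value under the uniform order. This proves Theorem 1.2(c).

We can now prove the main result of the section.

**Theorem 3.3.** *Every online rule on $r$ parts satisfies $\gamma_1+\dots+\gamma_r\ge\rho(r)\cdot\mathrm{OPT}$.*

*Proof.* Apply Lemma 3.2. Delaying a part by one step cannot increase its best available gain, and so $\gamma_1\ge\dots\ge\gamma_r$.

For every non-empty $\sigma$, add the residual $e_\sigma$ of $s_\sigma$ modulo $A_{\sigma^-}$. Note that $f(e_\sigma)=\mu_{|\sigma|}$. Let $E_\sigma$ consist of the elements $e_\tau$ for the non-empty prefixes $\tau$ of $\sigma$. By induction, $E_\sigma$ and $A_\sigma$ span each other.

Form a new instance whose $i$th part consists of $o_i$ and all $e_\sigma$ such that $\sigma$ ends with $i$. Its objective is the monotone submodular function
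$$f'(X)=f(X)+\sum_{t=1}^r(\gamma_t-\mu_t)\cdot[\,e_\sigma\in X\text{ for some }\sigma\text{ of length }t\,].$$

We claim that $\sigma\mapsto e_\sigma$ is a greedy rule for $f'$. Let $\sigma$ have length $t$ and end with $i$. Then $f'(e_\sigma|E_{\sigma^-})=\mu_t+(\gamma_t-\mu_t)=\gamma_t$. The competitors in the $i$th part are of three kinds:

- For $o_i$, we have $f'(o_i|E_{\sigma^-})=f(o_i|A_{\sigma^-})\le\gamma_t$.
- For $e_\tau$ with $|\tau|<t$, the extra term has already been collected, so $f'(e_\tau|E_{\sigma^-})\le f(s_\tau|A_{\sigma^-})\le\gamma_t$.
- For $e_\tau$ with $|\tau|\ge t$, we have $f'(e_\tau|E_{\sigma^-})\le f'(e_\tau)=\gamma_{|\tau|}\le\gamma_t$.

This proves the claim. In the new instance greedy obtains $\gamma_1+\dots+\gamma_r$ on every order, and the optimum is at least $f(O)$. $\square$

## 4 Linear entropy

In this section we prove Theorem 1.2(b), by treating an entire round as a single part. Greedy need not choose optimally from such a part, which is why we need Theorem 3.3.

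Fix an instance and run it on $\mathcal D_{r,k}$. Let $B_t$ be the set of parts in round $t$, and let $S_t$ be the solution after that round, with $S_0=\emptyset$. Define
$$g_t=\mathbb E\,f(S_t|S_{t-1}),\qquad \Gamma_t=\mathbb E\sum_{i\in B_t}\max_{b\in P_i}f(b|S_{t-1}).$$

**Lemma 4.1.** *For $1\le t<k$ we have $g_{t+1}\le\Gamma_{t+1}\le g_t$.*

*Proof.* The first inequality follows from submodularity.

For the second, think of round $t$ as a scan of the indices $1,\dots,r$. Let $M_i$ be the best marginal value in $P_i$ at the moment when this scan reaches $i$. On the event that $i$ belongs to round $t$ or later, $M_i$ is determined by the rounds of the other parts. Since the round of $i$ is uniform and independent of these,
$$g_t=\sum_i\mathbb E\big[M_i\cdot[i\in B_t]\big]=\sum_i\mathbb E\big[M_i\cdot[i\in B_{t+1}]\big].$$
The solution at that moment is contained in $S_t$, so $M_i\ge\max_{b\in P_i}f(b|S_t)$. Hence the last sum is at least $\Gamma_{t+1}$. $\square$

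Generate the rounds in two stages. First split the parts independently and uniformly into $B_1,B_2,B_3,Q_1,\dots,Q_{k-3}$. Then let $B_4,\dots,B_k$ be a uniformly random ordering of $Q_1,\dots,Q_{k-3}$.

Condition on the first stage, which determines $S_3$. Consider a problem with $k-3$ parts, in which an element of the $j$th part is a set containing one element from every part in $Q_j$. The objective is $X\mapsto f(\bigcup X\,|\,S_3)$. Greedy acts on this problem as an online rule. Its best available gain in round $t$ is at most the sum in the definition of $\Gamma_t$.

The optimum of this problem is at least $f(O')-f(S_3)$, where $O'$ consists of the optimal elements of the parts outside $B_1\cup B_2\cup B_3$. Moreover,
$$\mathbb E f(O')\ \ge\ \sum_i\Pr[o_i\in O']\,f(o_i|o_1,\dots,o_{i-1})=(1-3/k)\,\mathrm{OPT}.$$

Apply Theorem 3.3 and average over the first stage. Since $\rho_\infty\le\rho(k-3)\le\rho(2)=2/3$, we obtain
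$$\sum_{t=4}^k\Gamma_t\ \ge\ (1-3/k)\,\rho_\infty\,\mathrm{OPT}-\tfrac23(g_1+g_2+g_3).$$
By Lemma 4.1, the left-hand side is at most $g_3+\dots+g_k$. The same lemma gives $g_1\ge g_2\ge g_3$, and so $\frac23(g_1+g_2+g_3)\le g_1+g_2$. Therefore
$$\mathbb E f(S_k)=g_1+\dots+g_k\ \ge\ (1-3/k)\,\rho_\infty\,\mathrm{OPT},$$
which is Theorem 1.2(b).

*Proof of Corollary 1.3.* The upper bound is Theorem 1.2(a). Since $\rho_\infty\ge0.5096$, part (b) gives $\rho(\mathcal D_{r,256})\ge0.5036$.

Use $\mathcal D_{r,256}$ with probability $\epsilon=\min\{1,H/(16r)\}$, and a fixed order otherwise. The entropy is at most $1+8\epsilon r\le H$, and the ratio is at least $\frac12+0.0036\,\epsilon$.

The statement about the limit follows from parts (b) and (c), with $k=\lfloor2^{H/r}\rfloor$. $\square$

## 5 Incomplete orders

In this section we prove a version of Theorem 1.4 which uses sequences rather than orders. Let $J(h)$ be the left-hand side of (1) minus its right-hand side.

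We use a part $d$, a part $a_i$ for each $i\le p$, and a part $b_{j,v}$ for each $j\le m$ and $v\in Y_j$. Put
$$F_i=\{b_{j,v}:v\in X_i\cap Y_j,\ j\le m\},\qquad C_j=\{b_{j,v}:v\in Y_j\}.$$
Fix an ordering of each of these sets. Besides the sequences of length one, we use
$$\alpha_i=(a_i,\text{ then }F_i),\qquad \beta_j=(C_j,\text{ then }d).$$

Given an instance on these parts, let $w(c)$ be the value of the one-part sequence $(c)$. This is the largest value of an element of $c$. Extend $w$ additively to sets of parts, and define
$$\Delta=w(\text{all parts})-\mathrm{OPT},$$
$$\Lambda=\sum_{i=1}^p\big[3\,\mathrm{val}(\alpha_i)-2w(a_i)-w(F_i)+\Delta\big]+\sum_{j=1}^m\big[2\,\mathrm{val}(\beta_j)-2w(d)-w(C_j)+2\Delta\big].$$

Let $\kappa=p+2m$. After expanding $\Delta$, the coefficient of $w(d)$ is $p$, that of $w(a_i)$ is $\kappa-2$, and that of $w(b_{j,v})$ is at least $2m-1$. Thus
$$\Lambda=\sum_\sigma u_\sigma\,\mathrm{val}(\sigma)-\kappa\cdot\mathrm{OPT} \tag{2}$$
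for explicit *non-negative* integers $u_\sigma$, where $\sigma$ ranges over the sequences above. So the inequality $\Lambda\ge0$ is an approximation guarantee.

### 5.1 Upper bound

**Lemma 5.1.** *For every monotone submodular $h$ on $V$ there is an instance with $\Lambda=J(h)$ in which the optimal solution spans all elements. If $h$ is a coverage function, so is the objective.*

*Proof.* We extend $h$ by residuals and by *fresh* elements. A fresh element of value $x$ adds exactly $x$ to the value of any set. The parts are as follows:

- The part $d$ has a single element, the residual of $V$ modulo $\emptyset$.
- The part $b_{j,v}$ contains the residual of $v$ modulo its predecessors in $Y_j$, in the ordering used for $C_j$. It also contains a fresh element of the same value.
- The part $a_i$ contains the residual, modulo $\emptyset$, of the set consisting of $X_i$ and the fresh elements of the parts in $F_i$. It also contains a fresh element of the same value.

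The elements of $V$ are then discarded. The greedy rule prefers residuals in case of a tie.

Within each part all elements have the same value. The element of $d$ together with the fresh elements spans everything, and has value $w(\text{all parts})$. Hence this solution is optimal and $\Delta=0$.

On $\alpha_i$, the first element chosen has value $w(a_i)=h(X_i)+w(F_i)$, and it spans every element of the parts in $F_i$. So $\mathrm{val}(\alpha_i)=w(a_i)$, and the $i$th bracket in the first sum equals $h(X_i)$.

On $\beta_j$, induction shows that each residual adds its full value and is chosen, and that the elements chosen so far span the corresponding initial segment of $Y_j$ and are spanned by it. So $w(C_j)=h(Y_j)$ and $\mathrm{val}(\beta_j)=h(V)=w(d)$. The $j$th bracket in the second sum therefore equals $-h(Y_j)$. $\square$

### 5.2 Lower bound

For a set or sequence of parts $C$, let $O_C$ be the corresponding subset of $O$. If the last step of a sequence $\sigma$ has gain $\lambda$, then
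$$f(O_\sigma)\le2\,\mathrm{val}(\sigma)-\lambda. \tag{3}$$
Indeed, $f(A_{\sigma^-})=\mathrm{val}(\sigma)-\lambda$, and the marginal value of each element of $O_\sigma$ with respect to $A_{\sigma^-}$ is at most the gain of its part.

**Lemma 5.2.** *In every instance, the objective $f$ has a minor $h$ such that $\Lambda\ge J(h)$.*

*Proof.* Let $t_{j,v}$ be the element which greedy chooses from $b_{j,v}$ on $\beta_j$. Let $\Omega$ consist of the optimal elements of all the parts $b_{j,v}$. Define
$$h(S)=f(\{t_{j,v}:v\in S\cap Y_j,\ j\le m\}\,|\,\Omega).$$
By subadditivity, every set of parts $C$ satisfies
$$w(C)-\Delta\le f(O_C)\le w(C). \tag{4}$$

We first bound $h(X_i)$ from above. Let $T$ consist of the elements $t_{j,v}$ with $v\in X_i$. The set $T\cup O_{F_i}$ has at most two elements in each part of $F_i$. The marginal value of each of them with respect to $A_{\alpha_i}$ is at most the gain of its part on $\alpha_i$. These gains sum to $\mathrm{val}(\alpha_i)-w(a_i)$, and so
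$$f(T\cup O_{F_i})\le3\,\mathrm{val}(\alpha_i)-2w(a_i).$$
Using $O_{F_i}\subseteq\Omega$ and (4), we get
$$h(X_i)\le f(T|O_{F_i})\le3\,\mathrm{val}(\alpha_i)-2w(a_i)-w(F_i)+\Delta.$$

We next bound $h(Y_j)$ from below. Let $A=\{t_{j,v}:v\in Y_j\}$, and let $\lambda$ be the last gain on $\beta_j$, so that $f(o_d|A)\le\lambda$. By (4), $f(o_d|\Omega)\ge w(d)-\Delta$. Hence
$$h(Y_j)\ge f(A|\Omega)\ge f(o_d|\Omega)-f(o_d|A)\ge w(d)-\Delta-\lambda.$$
By (3) and (4), $\lambda\le2\,\mathrm{val}(\beta_j)-w(C_j)-w(d)+\Delta$. Therefore
$$-h(Y_j)\le2\,\mathrm{val}(\beta_j)-2w(d)-w(C_j)+2\Delta.$$
Summing the two kinds of bounds over $i$ and $j$ completes the proof. $\square$

## 6 Complete orders

In this section we prove Theorem 1.4. We add one more part, whose role is to make everything that follows it worthless.

Number the parts of Section 5 as $1,\dots,n$, and call the new part $0$. For each $\sigma$ in (2), let $\hat\sigma$ be the order which lists $\sigma$, then $0$, and then the remaining parts. For $1\le i\le n$, let
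$$\pi_i=(0,1,\dots,i-1,i+1,\dots,n,i).$$Put
$$U=\sum_\sigma u_\sigma,\qquad K=(\kappa+U)(n+2),\qquad W=U+2Kn,\qquad q=\frac12+\frac{\kappa}{2W}.$$
The distribution $\mathcal D$ gives probability $u_\sigma/W$ to each $\hat\sigma$ and probability $2K/W$ to each $\pi_i$. All of this can be computed in polynomial time.

### 6.1 Upper bound

Suppose that $J(h)<0$. Take the instance of Lemma 5.1, and let $M>0$ be its optimum.

The part $0$ contains a fresh element of value $M$. It also contains an element $e_\sigma$ for each $\sigma$ in (2) and for the empty sequence. To define $e_\sigma$, let $T_\sigma$ consist of all elements of the parts $1,\dots,n$ together with an auxiliary fresh element of value $\mathrm{val}(\sigma)$. Then $e_\sigma$ is the residual of $T_\sigma$ modulo $A_\sigma$. The auxiliary elements are discarded.

Every element of the part $0$ has value $M$, and $f(e_\sigma|A_\sigma)=M$. So greedy may choose $e_\sigma$ when the part $0$ arrives after $\sigma$, and all later gains then vanish. Thus $\mathrm{val}(\hat\sigma)=\mathrm{val}(\sigma)+M$ and $\mathrm{val}(\pi_i)=M$. By (2), the expected value of greedy is
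$$M+\frac{\kappa M+J(h)}{W}<2qM,$$
whereas the optimum is $2M$. If $h$ is a coverage function then so is the objective. This proves Theorem 1.4(a).

### 6.2 Lower bound

Suppose that (1) holds throughout $\mathcal C$, and consider an instance on the parts $0,\dots,n$ with $f\in\mathcal C$. Let $O'=O\setminus\{o_0\}$, and let $\lambda_i$ be the last gain on $\pi_i$. By (3), $2\,\mathrm{val}(\pi_i)-\mathrm{OPT}\ge\lambda_i\ge0$. Define
$$E=\sum_{i=1}^n\big(2\,\mathrm{val}(\pi_i)-\mathrm{OPT}\big),\qquad L=\tfrac12\mathrm{OPT}-(n+2)E.$$
Then $\sum_i\lambda_i\le E$ and $\mathrm{val}(\pi_n)\le\frac12(\mathrm{OPT}+E)$.

The proof of the next lemma extends the legal proof of weight $(1,2,4)$ in [Fil18].

**Lemma 6.1.** *Every sequence $\sigma$ on the parts $1,\dots,n$ satisfies $f(O'\cup A_\sigma)\le\mathrm{OPT}-L$.*

*Proof.* Let $R_i$ be the set chosen on $\pi_i$ before the last step. Then $f(b|R_i)\le\lambda_i$ for every $b\in P_i$.

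Start with $A_{\pi_n}$, which contains $R_n$, and add $R_{n-1},\dots,R_1$ in turn. The orders $\pi_i$ and $\pi_n$ share the prefix $(0,\dots,i-1)$, so $R_i$ contributes at most one new element from each of the parts $i+1,\dots,n$. Since $R_{i+1},\dots,R_n$ are already present, the value grows by at most $\lambda_{i+1}+\dots+\lambda_n$.

Finally, adding $O'\cup A_\sigma$ increases the value by at most $2\sum_i\lambda_i$. Altogether,
$$f(O'\cup A_\sigma)\le\mathrm{val}(\pi_n)+(n+1)\sum_i\lambda_i\le\tfrac12\mathrm{OPT}+(n+2)E.\qquad\square$$

The lemma gives $f(o_0|A_\sigma)\ge f(o_0|O'\cup A_\sigma)\ge L$, and so $\mathrm{val}(\hat\sigma)\ge\mathrm{val}(\sigma)+L$.

The instance restricted to the parts $1,\dots,n$ has optimum at least
$$f(O')\ge\mathrm{OPT}-f(o_0)\ge\mathrm{OPT}-\mathrm{val}(\pi_n)\ge L.$$
Since $\mathcal C$ is closed under minors, Lemma 5.2 shows that $\Lambda\ge0$ for the restricted instance. By (2), $\sum_\sigma u_\sigma\mathrm{val}(\sigma)\ge\kappa L$. Consequently,
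$$
\begin{aligned}
W\cdot\mathop{\mathbb E}_{\pi\sim\mathcal D}[\mathrm{val}(\pi)]
&=\sum_\sigma u_\sigma\mathrm{val}(\hat\sigma)+2K\sum_i\mathrm{val}(\pi_i)\\
&\ge(\kappa+U)L+K(n\cdot\mathrm{OPT}+E)\\
&=qW\cdot\mathrm{OPT}.
\end{aligned}
$$
This proves Theorem 1.4(b).

### 6.3 Coverage functions are not always enough

*Proof of Corollary 1.5.* Consider the inequality
$$h(1)+h(2)+h(3)+h(1,2,3)\ \ge\ h(1,2)+h(1,3)+h(2,3).$$
It holds for coverage functions, since the difference between the two sides is the weight of the triple intersection. It fails for $h(S)=\min\{|S|,2\}$. The construction uses $n=1+4+6$ parts together with the part $0$, and Theorem 1.4 gives $\rho(\mathcal D)<q\le\rho_{\mathrm{cov}}(\mathcal D)$.

For the second statement, note that the non-negative combinations of entropy functions form a minor-closed class. Zhang and Yeung [ZY98] found an integer linear inequality on four variables which holds for all entropy functions and fails for some monotone submodular function. Apply Theorem 1.4 to this inequality. $\square$

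We have not tried to optimize the separation. In the 12-part example, the gap which our proof certifies is slightly below $10^{-6}$.
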